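\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\cn}[1]{\textcircled{\scriptsize #1}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{A short convergence proof for accelerated zero-order SGD\\
under high-order smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bychkov, Dvinskikh, Antsiferova, Gasnikov and Lobanov bounded the iteration
complexity, oracle complexity and admissible adversarial noise of AZO-SGD-HS, a
gradient-free method for highly smooth convex stochastic problems. We give a
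short proof of their theorem that uses only textbook inequalities. One estimate
on the sphere controls both the bias and the second moment of the gradient
approximation. The part of the second moment that depends on the query point is
cancelled within the same iteration, and one telescoping sum then covers all
batch sizes and both types of noise. The admissible deterministic noise improves
by a factor $\sqrt d$. Our bounds contain
$\max\{\sigma_*,\sqrt{L\eps},Lh\}$ where the original ones contain the gradient
noise $\sigma_*$ at the minimizer. The two agree in the small-$\eps$ regime of
the original proof, and we show by examples that neither additional entry can be
deleted in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{f(x):=\E_\xi f(x,\xi)\},
\end{equation}
in which every loss $f(\cdot,\xi)$ is convex and the law of $\xi$ is available
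only through samples.

When losses come from a simulation or an experiment, a method may see only their
values, and these may be corrupted. \emph{Deterministic} adversarial noise is an
arbitrary bounded function of the query point. \emph{Stochastic} adversarial
noise has a bounded second moment and does not depend on the random directions
of the method. Kernel-weighted finite differences \cite{PT,BP,ACPT} exploit
higher-order smoothness to take longer differences, which reduces the effect of
either noise. For overparameterized models one also wants bounds that involve
the variance $\sigma_*^2$ of the stochastic gradient only at a minimizer.

Woodworth and Srebro \cite{WS} proved such bounds for Lan's accelerated
first-order method \cite{Lan}; see \cite{IJLL,RJS} for extensions. Lobanov and
Gasnikov \cite{LG} adapted that analysis to biased gradients. Bychkov et al.\
\cite{BDAGL} combined the method with a kernel and obtained AZO-SGD-HS. Theirs
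is the only proof of its guarantees that we know. It bounds the bias by Stokes'
theorem and the second moment by the Poincar\'e inequality, inserts both into
\cite[Theorem~1]{LG}, and balances the resulting nine terms separately in four
batch regimes. Recent work treats other gradient-free methods, with additive
value noise \cite{Log} or uniformly bounded gradient moments \cite{Dorn}.

This note contributes the following.
\begin{itemize}\itemsep=0pt
\item We prove the main theorem of \cite{BDAGL} in three short steps. They use
no earlier convergence theorem, no Stokes formula and no case analysis. The four
batch regimes are four ways of satisfying the same two inequalities.
\item The same steps cover stochastic noise. For deterministic noise they improve
the dimension factor in the admissible level from $d^{-1}$ to $d^{-1/2}$.
\item We make explicit how small the accuracy $\eps$ must be. Without such a
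condition the statement printed in \cite{BDAGL} is false; for example, it
promises a dimension-free number of calls when $\sigma_*=0$. Our theorem gives
corrected bounds in that range too.
\end{itemize}

The ingredients have precedents. The potential function is that of
\cite{Lan,WS}. Paying for variance with the Bregman terms left over from
convexity appears in \cite{JRGS} and, closest to our use, in
\cite[Section~5]{RJS}. That gradient bias does not accumulate on a bounded set
goes back to \cite{dA}. The second-moment estimate on the sphere follows
\cite{Shamir,ACPT}, and \cite{Log} applies the Poincar\'e inequality to odd
functions to bound a systematic error. The noise bias $\sqrt d\,\Delta/h$ is
known for other methods \cite{DTTG,Log}. Our part is to combine these ideas into
a direct proof for AZO-SGD-HS.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} lists the assumptions and the standard facts we use.
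Section~\ref{sec:main} contains the algorithm, the theorems and their complete
proofs, and Section~\ref{sec:conclusion} concludes. The Appendix gives two
counterexamples, on which the proofs do not depend.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\cO$ hides absolute constants. The vector
$\be$ is uniform on the unit sphere, $r$ is uniform on $[-1,1]$, and $\be,r,\xi$
are independent. We fix a minimizer $x^*$ of \eqref{eq:problem} with
$\|x^*\|\le R$ and put
\[
D(x)=f(x^*)-f(x)-\langle\nabla f(x),x^*-x\rangle\ge0 .
\]

\begin{assum}[$L$-smoothness]\label{as:L}
Every $f(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.
\end{assum}

\begin{assum}[Higher-order smoothness]\label{as:beta}
Let $\beta\ge2$ and $l=\lceil\beta\rceil-1$. Every $f(\cdot,\xi)$ is $l$ times
differentiable, and its Taylor polynomial $P_x$ of order $l$ at $x$ satisfies
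$|f(z,\xi)-P_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z$.
\end{assum}

\begin{assum}[Variance at the minimizer]\label{as:sigma}
$\E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$.
\end{assum}

By dominated convergence $\nabla f(x)=\E\nabla f(x,\xi)$, so $f$ is also convex
and $L$-smooth.

\paragraph{Standard facts.}
A convex $L$-smooth function $\phi$ satisfies \cite[Theorem~2.1.5]{Nes}
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\phi(z)-\nabla\phi(x)\|^2
\le\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle\le\frac L2\|z-x\|^2 .
\end{equation}

We have $d\,\E[\be\be^\top]=I$. For a scalar random variable $Y$, and for an odd
$C^1$ function $\psi$ with $\|\nabla\psi\|\le M$ on the unit ball,
\begin{equation}\label{eq:sphere}
\|d\,\E[Y\be]\|^2\le d\,\E Y^2,\qquad d\,\E\psi(\be)^2\le2M^2 .
\end{equation}
The first bound is Cauchy--Schwarz for $\E[Y\langle\be,v\rangle]$ with $\|v\|=1$.
For $d\ge2$, the second follows from $\E\psi(\be)=0$ and the Poincar\'e
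inequality $\operatorname{Var}\psi(\be)\le\E\|\nabla\psi(\be)\|^2/(d-1)$ (see,
e.g., \cite{BCG}). For $d=1$ it follows from $\psi(0)=0$.

Finally, Assumption~\ref{as:beta} can be differentiated:
\begin{equation}\label{eq:taylor}
\|\nabla f(z,\xi)-\nabla P_x(z)\|\le L_\beta\,(10\|z-x\|)^{\beta-1}.
\end{equation}
Indeed, let $\|v\|=\|z-x\|$ and $q(t)=(P_z-P_x)(z+tv)$. Comparing both
polynomials with $f(\cdot,\xi)$ gives $|q|\le(1+2^\beta)L_\beta\|v\|^\beta$ on
$[-1,1]$, while $q'(0)=\langle\nabla f(z,\xi)-\nabla P_x(z),v\rangle$.
Bernstein's inequality \cite[Section~5.1]{BE} gives
$|q'(0)|\le l\max_{[-1,1]}|q|$ for polynomials of degree at most $l$. It remains
to note that $l\le2^{\beta-1}$ and $1+2^\beta\le5^{\beta-1}$.

\section{Main results: convergence of AZO-SGD-HS}\label{sec:main}

\subsection{Deterministic adversarial noise}

One oracle call returns $f_\delta(\cdot,\xi)=f(\cdot,\xi)+\delta(\cdot)$ at two
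points, where $|\delta|\le\Delta$ everywhere. For a smoothing parameter $h>0$,
the gradient approximation is
\begin{equation}\label{eq:g}
\bg(x,\be,r,\xi)=\frac d{2h}\bigl(f_\delta(x+hr\be,\xi)-f_\delta(x-hr\be,\xi)\bigr)K(r)\,\be .
\end{equation}
The kernel $K\in L^2[-1,1]$ satisfies $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for $j=0$
and $2\le j\le l$. Write $\kappa=\int_{-1}^1K(r)^2\,dr$ and
$\kappa_a=\int_{-1}^1|r|^a|K(r)|\,dr$. Cauchy--Schwarz gives $\kappa\ge1$.

Fix an accuracy $0<\eps\le LR^2$; for larger $\eps$ the starting point $0$ is
already accurate enough. Set
\begin{equation}\label{eq:params}
h_\eps=\Bigl(\frac{\eps}{\kappa_\beta L_\beta R}\Bigr)^{1/(\beta-1)},\qquad
\sigma=\max\{\sigma_*,\sqrt{L\eps},Lh\},\qquad
\zeta^2=12d\kappa\sigma^2+\frac{d^2\kappa\Delta^2}{h^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{AZO-SGD-HS \cite{BDAGL}}\label{alg}
\begin{algorithmic}[1]
\State $x_0=x_0^{ag}=0$, \quad
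$\gamma=\min\Bigl\{\frac1{12L},\ \frac B{24L(N+1)},\ \sqrt{\frac{BR^2}{\zeta^2N^3}}\Bigr\}$.
\For{$k=0,\dots,N-1$}
\State $\beta_k=1+k/6$, \quad $\gamma_k=\gamma(k+1)$, \quad
$x_k^{md}=\beta_k^{-1}x_k+(1-\beta_k^{-1})x_k^{ag}$.
\State $g_k=\frac1B\sum_{i=1}^B\bg(x_k^{md},\be_i,r_i,\xi_i)$, with fresh
independent $\be_i,r_i,\xi_i$.
\State $x_{k+1}=$ the projection of $x_k-\gamma_kg_k$ onto $\{\|x\|\le R\}$.
\State $x_{k+1}^{ag}=\beta_k^{-1}x_{k+1}+(1-\beta_k^{-1})x_k^{ag}$.
\EndFor
\State \Return $x_N^{ag}$.
\end{algorithmic}
\end{algorithm}

We have restored three symbols missing in the arXiv text of \cite{BDAGL}: the
exponent $\beta$ in Assumption~\ref{as:beta}, and the indices of $\xi_i$ and
$\gamma_k$ in lines 4 and 5. The step size printed there also has $Lf(x^*)$ in
place of $\zeta^2$. That quantity comes from \cite{WS}, where it controls the
gradient variance of nonnegative losses. It has to be replaced here, since
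adding a constant to the losses preserves all assumptions and would make the
step arbitrarily small.

\begin{theorem}\label{th:det}
Let Assumptions \ref{as:L}--\ref{as:sigma} hold, and let
\[
h\le\frac{h_\eps}{240},\qquad \Delta\le\frac{\eps h}{12\kappa_0\sqrt d\,R}.
\]
Then Algorithm~\ref{alg} satisfies $\E f(x_N^{ag})-f(x^*)\le\eps$ whenever
\begin{equation}\label{eq:budget}
N\ge N_0:=12\sqrt{\frac{LR^2}\eps},\qquad NB\ge T_0:=\frac{144\,\zeta^2R^2}{\eps^2}.
\end{equation}
In particular, with $Q=d\kappa\sigma^2R^2/\eps^2$, the following numbers of
iterations $N$ and oracle calls $T=NB$ suffice.
\begin{itemize}\itemsep=0pt
\item $B=1$: \ $N=T=\cO(Q)$.
\item $1<B<N$: \ $N=\cO\bigl(\max\{\sqrt{LR^2/\eps},\,Q/B\}\bigr)$ and
$T=\cO\bigl(\max\{B\sqrt{LR^2/\eps},\,Q\}\bigr)$.
\item $B=N$: \ $N=\cO(\sqrt Q)$ and $T=\cO(Q)$.
\item $B>N$, suitably chosen: \ $N=\cO\bigl(\sqrt{LR^2/\eps}\bigr)$ and $T=\cO(Q)$.
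\end{itemize}
\end{theorem}

\begin{proof}
Fix $x$. Then $\bg=dK(r)\bigl(\psi(\be)+\nu/h\bigr)\be$, where $\nu$ is half the
difference of the two noise values, so that $|\nu|\le\Delta$, and $\psi$ is the
odd function
\begin{equation}\label{eq:psi}
\psi(u)=\frac{f(x+hru,\xi)-f(x-hru,\xi)}{2h},\qquad
\nabla\psi(u)=r\,\frac{\nabla f(x+hru,\xi)+\nabla f(x-hru,\xi)}2 .
\end{equation}

\textbf{Step 1} (the bias).
Fix $\xi$ as well, and consider the odd function
$\Psi(u)=\E_r[K(r)\psi(u)]-\langle\nabla f(x,\xi),u\rangle$. The map
$r\mapsto\nabla P_x(x\pm hru)$ is a polynomial of degree at most $l-1$, so the
moment conditions give $\E_r[rK(r)\nabla P_x(x\pm hru)]=\nabla f(x,\xi)$. Hence
\eqref{eq:psi} and \eqref{eq:taylor} yield, for $\|u\|\le1$,
\[
\|\nabla\Psi(u)\|\le\E_r\bigl[|rK(r)|\,L_\beta(10h|r|)^{\beta-1}\bigr]
=\tfrac12\kappa_\beta L_\beta(10h)^{\beta-1}.
\]
Moreover,
\[
\E_{\be,r}\,\bg-\nabla f(x,\xi)=d\,\E_\be[\Psi(\be)\be]
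+\frac dh\,\E_\be\bigl[\E_r[K(r)\nu]\,\be\bigr],
\qquad |\E_r[K(r)\nu]|\le\tfrac12\kappa_0\Delta .
\]
Applying \eqref{eq:sphere} to both terms and averaging over $\xi$, we get
\begin{equation}\label{eq:bias}
\|\E\bg-\nabla f(x)\|\le b:=\kappa_\beta L_\beta(10h)^{\beta-1}
+\frac{\kappa_0\sqrt d\,\Delta}{2h}.
\end{equation}

\textbf{Step 2} (the second moment).
By \eqref{eq:psi}, $\|\nabla\psi\|\le\|\nabla f(x,\xi)\|+Lh$ on the unit ball.
Therefore
\begin{align}
\E\|\bg\|^2
&\stackrel{\text{\cn1}}{\le}2d\kappa\,\E\bigl(\|\nabla f(x,\xi)\|+Lh\bigr)^2
+\frac{d^2\kappa\Delta^2}{h^2}\notag\\
&\stackrel{\text{\cn2}}{\le}6d\kappa\bigl(2LD(x)+\sigma_*^2+L^2h^2\bigr)
+\frac{d^2\kappa\Delta^2}{h^2}
\stackrel{\text{\cn3}}{\le}\zeta^2\Bigl(1+\frac{D(x)}\eps\Bigr).\label{eq:moment}
\end{align}
Here \cn1 uses $(\psi+\nu/h)^2\le2\psi^2+2\nu^2/h^2$, the second bound of
\eqref{eq:sphere} for fixed $r,\xi$, and $\E K^2=\kappa/2$. Inequality \cn2 uses
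Assumption~\ref{as:sigma} and
$\E\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|^2\le2LD(x)$, which is \eqref{eq:smooth}
with $z=x^*$, averaged over $\xi$. Inequality \cn3 follows from
\eqref{eq:params}.

\textbf{Step 3} (convergence).
Put $F_k=f(x_k^{ag})-f(x^*)$ and $\rho_k=\frac12\|x_k-x^*\|^2$. Fix $k<N$ and
write $y=x_k^{md}$ and $s=x_{k+1}-x_k$, so that $x_{k+1}^{ag}=y+s/\beta_k$. The
affine function $m(z)=f(y)-f(x^*)+\langle\nabla f(y),z-y\rangle$ satisfies
$m(x_k^{ag})\le F_k$ and $m(x^*)=-D(y)$. Using \eqref{eq:smooth} and
$\gamma_k\le6\gamma\beta_k\le\beta_k/(2L)$, we obtain
\begin{align}
\beta_kF_{k+1}
&\le(\beta_k-1)m(x_k^{ag})+m(x_{k+1})+\frac{L\|s\|^2}{2\beta_k}\notag\\
&\le(\beta_k-1)F_k-D(y)+\langle\nabla f(y),x_{k+1}-x^*\rangle
+\frac{\|s\|^2}{4\gamma_k}.\label{eq:a}
\end{align}
Since $x_{k+1}$ is a projection onto a ball containing $x^*$,
\begin{equation}\label{eq:b}
\langle g_k,x_{k+1}-x^*\rangle\le-\frac{\langle s,x_{k+1}-x^*\rangle}{\gamma_k}
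=\frac{\rho_k-\rho_{k+1}}{\gamma_k}-\frac{\|s\|^2}{2\gamma_k}.
\end{equation}
Let $\eta$ be $g_k$ minus its conditional mean given the earlier iterations.
Then $\E\langle\eta,x_k-x^*\rangle=0$, so \eqref{eq:bias} and
$\|x_{k+1}-x^*\|\le2R$ give
\begin{equation}\label{eq:c}
\E\langle\nabla f(y)-g_k,x_{k+1}-x^*\rangle\le2bR-\E\langle\eta,s\rangle
\le2bR+\gamma_k\E\|\eta\|^2+\frac{\E\|s\|^2}{4\gamma_k}.
\end{equation}
The $B$ centered summands of $\eta$ are orthogonal, and
$\gamma_k\zeta^2/B\le\zeta R/\sqrt{NB}\le\eps/12$ by the choice of $\gamma$ and
\eqref{eq:budget}. Thus \eqref{eq:moment} gives
\begin{equation}\label{eq:d}
\gamma_k\E\|\eta\|^2\le\frac{\gamma_k\zeta^2}B\Bigl(1+\frac{\E D(y)}\eps\Bigr)
\le\frac\eps{12}+\E D(y).
\end{equation}
Add \eqref{eq:a}--\eqref{eq:d} in expectation. The terms with $\|s\|^2$ cancel,
and so do those with $D(y)$. The weights $A_k=\gamma k(k+5)/6$ satisfy
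$A_{k+1}=\gamma_k\beta_k$ and $A_k\ge\gamma_k(\beta_k-1)$, so multiplication by
$\gamma_k$ leaves
\[
\E[A_{k+1}F_{k+1}+\rho_{k+1}]\le\E[A_kF_k+\rho_k]+\gamma_k\Bigl(\frac\eps{12}+2bR\Bigr).
\]
Sum over $k$, using $A_0=0$, $\rho_0\le R^2/2$ and $\sum_{k<N}\gamma_k\le3A_N$:
\begin{equation}\label{eq:final}
\E F_N\le\frac{3R^2}{\gamma N^2}+\frac\eps4+6bR\le\frac\eps2+6bR .
\end{equation}
The last inequality holds because \eqref{eq:budget} and $\zeta^2\ge12L\eps$ imply
\[
\frac{3R^2}{\gamma N^2}\le
\max\Bigl\{\frac{36LR^2}{N^2},\ \frac{144LR^2}{NB},\ \frac{3\zeta R}{\sqrt{NB}}\Bigr\}
\le\frac\eps4 .
\]

So far $h$ and $\Delta$ were arbitrary. Under the hypotheses of the theorem, each
term of $b$ is at most $\eps/(24R)$, and so $\E F_N\le\eps$. Also
$d\Delta^2/h^2\le\eps^2/R^2\le\sigma^2$, because $\kappa_0\ge1$ and
$\eps\le LR^2$. Hence $N_0^2\le T_0=\cO(Q)$. For a given $B$, take
$N=\lceil\max\{N_0,T_0/B\}\rceil$; this gives the first two cases. For the third,
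take $N=B=\lceil\sqrt{T_0}\rceil$. For the fourth, take $N=\lceil N_0\rceil$ and
$B=N+\lceil T_0/N\rceil$.
\end{proof}

The proof is short because \eqref{eq:moment} measures the second moment by
$D(y)$, which is exactly the slack in the convexity inequality between $y$ and
$x^*$. The variance therefore never has to be transferred from the query point to
the output sequence. Separating the bias before using Young's inequality in
\eqref{eq:c} also removes the term $Nb^2/L$ of \cite{LG,BDAGL}.

\begin{remark}[Recovering the original theorem]\label{rem:recover}
In \cite{BDAGL} the letter $L$ stands for both $L$ and $L_\beta$. Take
$h=h_\eps/240$ and suppose that
\begin{equation}\label{eq:small}
L\eps\le\sigma_*^2,\qquad Lh_\eps\le\sigma_* .
\end{equation}
If $\sigma_*>0$, this holds for all small $\eps$, which is the regime in which
the proof in \cite{BDAGL} evaluates its minima and maxima. Then
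$\sigma=\sigma_*$, and Theorem~\ref{th:det} implies all four pairs of bounds in
\cite[Theorem~1]{BDAGL}. The $\Delta$-dependent term in the case $B>N$ is not
needed.

The noise level stated there is $\eps h_\eps/(dR)$. Ours is $\sqrt d$ times
larger, up to a constant depending on the kernel. With exactly the original
values $h=h_\eps$ and $\Delta=\eps h_\eps/(dR)$, the same bounds on $N$ and $T$
hold, and \eqref{eq:final} gives error $C\eps$ with $C$ depending only on $\beta$
and $\kappa_0$. The original proof likewise ends with a constant multiple of
$\eps$.
\end{remark}

\begin{remark}[Large $\eps$ or vanishing $\sigma_*$]\label{rem:sharp}
Neither $\sqrt{L\eps}$ nor $Lh$ can be deleted from $\sigma$, however the step
sizes are chosen from the problem parameters. Both examples below have
$\sigma_*=\Delta=0$ and $L_\beta=L$.
\begin{itemize}\itemsep=0pt
\item[(a)] For every $\eps\le LR^2/4$, there is a problem on which the method
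needs $T\ge dLR^2/(8\eps)$.
\item[(b)] Let $d=L=1$, $\beta=4$, $K(r)=\frac{15}4r(5-7r^2)$, $\eps=R^2/12$ and
$h=ch_\eps$ with a fixed $c>0$. The number of calls needed in the worst case is
unbounded as $R\to0$, although $d\kappa LR^2/\eps$ is constant.
\end{itemize}
\end{remark}

Remark~\ref{rem:sharp} is proved in the Appendix. For $\sigma_*=0$ and
$h\le\sqrt{\eps/L}$, Theorem~\ref{th:det} gives $T=\cO(d\kappa LR^2/\eps)$, which
matches (a) for a fixed kernel.

\subsection{Stochastic adversarial noise}

Now the two loss values in \eqref{eq:g} are perturbed by random variables
$\delta$ and $\delta'$, which need not be centered.

\begin{assum}[Stochastic noise; cf.\ \cite{ACPT,BDAGL}]\label{as:noise}
At every call, $\E\delta^2\le\Delta^2$ and $\E\delta'^2\le\Delta^2$. The pair
$(\be,r)$ is independent of the collection formed by $\xi,\delta,\delta'$ and all
earlier calls.
\end{assum}

\begin{theorem}\label{th:stoch}
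Let Assumptions \ref{as:L}--\ref{as:noise} hold and let $h\le h_\eps/240$. For
every $\Delta\ge0$, condition \eqref{eq:budget} implies
$\E f(x_N^{ag})-f(x^*)\le\eps$. In particular:
\begin{itemize}\itemsep=0pt
\item $B\le N$: the first three cases of Theorem~\ref{th:det} hold if
$\Delta=\cO(\sigma h/\sqrt d)$.
\item $B>N$, suitably chosen: it suffices to take
\[
N=\cO\Bigl(\sqrt{\frac{LR^2}\eps}\Bigr),\qquad
T=\cO\Bigl(\max\Bigl\{Q,\ \frac{\kappa d^2\Delta^2R^2}{h^2\eps^2}\Bigr\}\Bigr).
\]
\end{itemize}
Moreover, if $N\ge N_0$ and $NB\ge3456\,Q$, then every
$\Delta\le\eps h\sqrt{NB}/(17\sqrt\kappa\,dR)$ is admissible.
\end{theorem}

\begin{proof}
Here $\nu=(\delta-\delta')/2$. Given the earlier calls, $K(r)\nu\be$ has mean
zero. So the noise term disappears from \eqref{eq:bias}, and $b\le\eps/(24R)$.
For the same reason, the summands of $\eta$ are martingale differences and hence
orthogonal. Independence gives $\E[K(r)^2\nu^2]\le\kappa\Delta^2/2$, so
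\eqref{eq:moment} holds in expectation at $x=y$. This is all that Step~3 uses,
and \eqref{eq:final} follows. The remaining claims come from
$T_0=1728\,Q+144\kappa d^2\Delta^2R^2/(h\eps)^2$, with the same choices of $N$ and
$B$ as before.
\end{proof}

With $h=h_\eps/240$ and under \eqref{eq:small}, these are the Euclidean
complexities and noise levels of \cite[Theorem~2]{BDAGL}, up to absolute
constants. They include the growth of the admissible noise as $\sqrt B$.

\section{Conclusion}\label{sec:conclusion}

The guarantees of AZO-SGD-HS follow from the bias bound \eqref{eq:bias}, the
moment bound \eqref{eq:moment} and one telescoping sum. The argument is the same
for all batch sizes and both noise models. It recovers the bounds of
\cite{BDAGL} under \eqref{eq:small} and corrects them outside that range. We have
not considered the $\ell_p$ variants stated in the remarks of that paper.

\begin{thebibliography}{99}\itemsep=0pt

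\bibitem{PT} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search
algorithms in stochastic optimization. \emph{Problemy Peredachi Informatsii},
26(2):45--53, 1990.

\bibitem{BP} F.~Bach and V.~Perchet. Highly-smooth zero-th order online
optimization. In \emph{COLT}, pages 257--283, 2016.

\bibitem{ACPT} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov.
Gradient-free optimization of highly smooth functions: improved analysis and a
new algorithm. arXiv:2306.02159, 2023.

\bibitem{WS} B.~Woodworth and N.~Srebro. An even more optimal stochastic
optimization algorithm: minibatching and interpolation learning. In
\emph{NeurIPS}, 34:7333--7345, 2021.

\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem{IJLL} S.~Ilandarideva, A.~Juditsky, G.~Lan, and T.~Li. Accelerated
stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

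\bibitem{RJS} A.~Rodomanov, X.~Jiang, and S.~Stich. Universality of AdaGrad
stepsizes for stochastic optimization: inexact oracle, acceleration and variance
reduction. arXiv:2406.06398, 2024.

\bibitem{LG} A.~Lobanov and A.~Gasnikov. Accelerated zero-order SGD method for
solving the black box optimization problem under ``overparametrization''
condition. arXiv:2307.12725, 2023.

\bibitem{BDAGL} G.~Bychkov, D.~Dvinskikh, A.~Antsiferova, A.~Gasnikov, and
A.~Lobanov. Accelerated zero-order SGD under high-order smoothness and
overparameterized regime. \emph{Russian Journal of Nonlinear Dynamics},
20(5):759--788, 2024. Our references are to arXiv:2411.13999.

\bibitem{Log} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and
A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in
zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{Dorn} Y.~Dorn, O.~Osmanov, T.~Loginov, N.~Tupitsa, D.~Dvinskikh, and
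A.~Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic
convex optimization problems. arXiv:2610.15202, 2026.

\bibitem{JRGS} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler
approach to accelerated optimization: iterative averaging meets optimism. In
\emph{ICML}, 2020.

\bibitem{dA} A.~d'Aspremont. Smooth optimization with approximate gradient.
\emph{SIAM Journal on Optimization}, 19(3):1171--1183, 2008.

\bibitem{Shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex
optimization with two-point feedback. \emph{Journal of Machine Learning
Research}, 18(52):1--11, 2017.

\bibitem{DTTG} D.~Dvinskikh, V.~Tominin, Y.~Tominin, and A.~Gasnikov.
Gradient-free optimization for non-smooth saddle point problems under
adversarial noise. arXiv:2202.06114, 2022.

\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

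\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze. Second order
concentration on the sphere. arXiv:1502.04178, 2015.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial
Inequalities}. Springer, 1995.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Remark \ref{rem:sharp}(a)}

We combine a span argument with rarely informative samples, a device familiar
from sample-complexity lower bounds (cf.\ \cite{WS}). Let $\xi$ be Bernoulli with
mean $p=4\eps/(LR^2)$, let $\|x^*\|=R$, and put
$f(x,\xi)=\frac L2\xi\|x-x^*\|^2$. Assumptions \ref{as:L}--\ref{as:sigma} hold
with $\sigma_*=0$ and $L_\beta=L$ for every $\beta\ge2$.

All iterates lie in the span $V$ of the directions $\be$ that were drawn together
with $\xi=1$. The law of $V$ is rotation invariant and $\E\dim V\le pT$. So the
projection of $x^*$ onto $V$ has expected squared norm at most $pTR^2/d$, and
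\[
\E f(x_N^{ag})-f(x^*)\ge\frac{pL}2\,\E\operatorname{dist}(x^*,V)^2
\ge2\eps\Bigl(1-\frac{pT}d\Bigr).
\]
Accuracy $\eps$ therefore requires $T\ge d/(2p)=dLR^2/(8\eps)$. \qed

\subsection{Proof of Remark \ref{rem:sharp}(b)}

Let $\phi(t)=(t^2+t-\sin t)/3$. Then $\phi(0)=\phi'(0)=0$,
$\frac13\le\phi''\le1$ and $|\phi^{(4)}|\le\frac13$. So the deterministic losses
$f_\pm(x)=\phi(x\mp R)$ satisfy the assumptions with $L=L_4=1$ and have minimum
$0$. Fix $N$ and $B$, and let $R\to0$; note that $R/h^3$ is constant. Uniformly
in $|x|\le R$, with $t=x\mp R$,
\[
\bg=\frac{K(r)}{3h}\bigl(2thr+hr-\cos t\,\sin(hr)\bigr)
=h^2\Bigl(\frac{r^3K(r)}{18}+o(1)\Bigr).
\]

Run the method on $f_+$ and $f_-$ with the same step sizes and the same random
draws. Almost surely, every batch average of $r^3K(r)$ is nonzero, so the ratio
of the two values of $g_k$ tends to $1$. Clipping $\gamma_kg_k$ to $[-2R,2R]$
does not change the projected update, and the two clipped steps differ by
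$o(R)$. By induction, the outputs $a_+$ and $a_-$ differ by $o(R)$. Since
$\phi(t)\ge t^2/6$, almost surely
\[
f_+(a_+)+f_-(a_-)\ge\frac{(2R+a_--a_+)^2}{12}=(4+o(1))\,\eps .
\]
By Fatou's lemma, one of the two expected errors exceeds $\eps$ for all small
$R$. A bound on $T$ allows only finitely many pairs $(N,B)$, which proves the
claim. \qed

\end{document}
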